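# Noise Acts as Subsampling: Entry-Specific Rank-1 Matrix Estimation at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of one entry of a rank-1 matrix from an arbitrary set of entries observed with Gaussian noise of variance $\sigma^2$. The noise may be so large that no single observation is informative. We show that the problem is governed by a random subsample of the observation graph, taken at rate about $1/\sigma^2$. The squared error is at most of the order of the inverse expected number of edge-disjoint paths of length at most $\ell$ that survive the subsampling. For real matrices this costs a factor in the noise variance that is polynomial in $\ell$ and in the logarithm of the dimension. We also give lower bounds in terms of the same random graph. When its connections are short, the bounds determine the critical noise level for real matrices and the minimax rate for complex matrices. For factors in a finite sign-symmetric alphabet, we determine the critical noise level of every entry of every pattern, up to a polylogarithmic factor. The main tool is a construction of instrumental variables for an arbitrary distribution over paths.

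## 1 Introduction

In applications of matrix completion, the observed positions are often irregular and a single observation carries little information. One would still like to know which entries can be estimated, and how well.

Chen, Xi and Yu [4] asked how the minimax error of a given entry depends on an arbitrary observation pattern. For additive matrices they showed that it is of order $\sigma^2$ times an effective resistance. For rank-1 matrices they considered a maximum family of $K$ edge-disjoint paths between the row and the column of the entry, of length at most $L$. They stated an upper bound of order $\sigma^{2L}/K$, up to factors exponential in $L$, and a lower bound of order $\sigma^2/K$. They left the gap open.

For large $\sigma$ these bounds disagree about whether the entry can be estimated at all, and Section 3.4 shows that in general neither gives the right answer. Effective resistance does not give it either. This leads to the following question.

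> **Entry-specific estimation at high noise.** Given a pattern and an entry, how much noise can be tolerated, and what replaces effective resistance once the model can no longer be linearized?

### 1.1 Rank-1 Matrices

Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$ and a constant $\rho>1$.

**Definition 1.** The class $\mathcal M_{\mathbb F}$ consists of the matrices $M^*=ab^\top\in\mathbb F^{n\times m}$ for which all coordinates of $a$ and $b$ have modulus in $[1,\rho]$.

For a fixed pattern $\Omega\subseteq[n]\times[m]$ and a known $\sigma>0$, we observe
$$Y_e=M^*_e+\sigma Z_e,\qquad e\in\Omega .$$
The $Z_e$ are independent standard Gaussians. In the complex case their real and imaginary parts are independent $\mathcal N(0,1)$ variables. For a fixed entry $(i,j)$, define
$$\operatorname{Risk}_{\mathbb F}(\sigma)=\inf_{\hat M}\ \sup_{M^*\in\mathcal M_{\mathbb F}}\mathbb E|\hat M_{ij}-M^*_{ij}|^2 .$$

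### 1.2 Subsampled Patterns

Let $\mathcal G$ be the bipartite graph with row vertices $u_1,\dots,u_n$, column vertices $v_1,\dots,v_m$ and edge set $\Omega$.

**Definition 2.** The multigraph $\mathcal G_\lambda$ replaces each edge of $\mathcal G$ by an independent $\mathrm{Poisson}(\lambda)$ number of parallel copies. Let $K_\ell(\lambda)$ be the expected maximum number of edge-disjoint paths from $u_i$ to $v_j$ of length at most $\ell$ in $\mathcal G_\lambda$.

For small $\lambda$, this keeps each observation with probability about $\lambda$. By Menger's theorem, $K_\infty(\lambda)$ is the expected minimum cut.

### 1.3 Summary of Contributions

1) For every pattern, entry, noise level and length $\ell$, we prove
$$\frac{1}{10\,(1+K_\infty(18/\sigma^2))}\le \operatorname{Risk}_{\mathbb C}(\sigma),\qquad \operatorname{Risk}_{\mathbb F}(\sigma)\le\frac{C}{1+K_\ell\big(1/(\Delta_{\mathbb F}\sigma^2)\big)}. \tag{1}$$
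For $\sigma\ge(nm)^{-O(1)}$, the loss $\Delta_{\mathbb R}$ is polynomial in $\ell$ and $\log(nm)$, and $\Delta_{\mathbb C}=(nm)^{o(1)}$ if $\ell=o(\log nm)$. Thus the disjoint paths of [4] should be counted after subsampling.

2) For real matrices, the critical noise variance lies between the reciprocals of two subsampling rates, up to the loss $\Delta_{\mathbb R}$. They are the rates at which $u_i$ and $v_j$ become joined by some path, and by a path of length at most $\ell$ (Corollary 1).

3) For real factors in a finite alphabet, the length restriction disappears (Theorem 4). Up to a polylogarithmic factor in $\sigma^2$, an entry can be recovered from noisy data if a noiseless subsample at rate $1/\sigma^2$ is likely to determine it. For sign-symmetric alphabets the converse holds too.

These results are statistical, and the estimator is not claimed to run in polynomial time. For real matrices the general lower bound concerns the critical noise level, not the rate below it.

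**Notation.** Let $N=nm+2$ and $\operatorname{sgn}z=z/|z|$. Arguments of complex numbers lie in $(-\pi,\pi]$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\rho$, or on the bound $D$ that replaces it below.

## 2 Related Literature

**Rank-1 Completion on Arbitrary Patterns.** Király and Theran [12] obtain entrywise variances for multiplicative noise by taking logarithms. Hendrickx, Olshevsky and Saligrama [10] give minimax bounds for small perturbations, and a stable method for larger ones. Recent work treats rank-1 tensors on deterministic patterns [5, 16]. The closest result is that of [4]. To our knowledge, no earlier work identifies the noise tolerance of an entry when the factor magnitudes are unknown, the pattern is general, and $\sigma$ is large.

**Synchronization and Percolation.** When all factors have modulus one, the model is group synchronization. Abbe and Boix [1] and Polyanskiy and Wu [14] bound the information between two vertices by a percolation probability. Our lower bound follows their edge-by-edge comparison, and its real case is essentially theirs. To obtain a rate, we leave unit noise on the retained edges. Averages of path products are used on grids in [2]. Sharp results are also known for random patterns [8] and block-structured noise [13]. Unknown magnitudes create a difficulty absent from synchronization, because the interior factors of a path product no longer cancel.

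**Techniques.** Spread distributions, and conditioning on a maximal overloaded set, come from [3, 7]. Our partition into cells is the density-restoring partition of [9]. The deletion step resembles filtering in robust statistics [6]. The new step is the exchange argument of Lemma 3.

## 3 Entry-Specific Estimation at Every Noise Level

### 3.1 Path Construction

It is convenient to work with a general vector $M^*\in\mathbb F^E$ observed with noise $\sigma$, where $|E|<N$ and $D^{-1}\le|M^*_e|\le D$. For matrices, $E=\Omega$ and $D=\rho^2$.

Take finitely many *slots*, each declared plain or conjugate. A *word* $W$ is a set of pairs $(q,e)$, with $e\in E$, that uses each slot $q$ at most once. There are at most $N^k$ words on $k$ slots. For an array $y=(y_{q,e})$, put $y^W=\prod_{(q,e)\in W}y_{q,e}$. Let $x_{q,e}$ equal $M^*_e$ on plain slots and $\overline{M^*_e}$ on conjugate slots. The *value* of $W$ is $[W]=x^W$.

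We reserve two groups of $\ell$ plain slots, called *path slots*. Orient the edges from rows to columns, and encode a path of length at most $\ell$ by two words $A$ and $B$, one in each group. The $q$th edge goes to slot $q$ of $B$ if it is traversed forward, and to slot $q$ of $A$ otherwise. For any path or walk from $u_i$ to $v_j$,
$$[B]=M^*_{ij}\,[A].$$

**Definition 3.** Put $K_S=K$ if the word $S$ uses a path slot, and $K_S=1$ otherwise. A random word $W$ is *$(\lambda,K)$-spread* if
$$\mathbb P(S\subseteq W)\le\lambda^{|S|}/K_S\quad\text{for every word }S.$$
When $K=1$ we call it *$\lambda$-spread*.

For a random path, the constraints with $|S|=1$ are capacity constraints on a flow of value $K$. The others assign capacities to sets of edges.

**Lemma 1.** If $K=K_\ell(\lambda)>0$, there is a random path from $u_i$ to $v_j$ of length at most $\ell$ for which $A\cup B$ is $(\lambda,K)$-spread. Moreover, $K\le N\lambda$.

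*Proof.* In each realization of $\mathcal G_\lambda$, choose a maximum family of edge-disjoint simple paths of length at most $\ell$. Give a path of $\mathcal G$ probability equal to the expected number of chosen paths that project to it, divided by $K$.

Let $N_e$ be the edge multiplicities. At most $\min_e N_e\le\prod_eN_e$ chosen paths pass through a given nonempty set of distinct edges, where $e$ ranges over that set. Taking expectations gives the spread bound. Finally, $K\le\mathbb E\sum_eN_e\le N\lambda$. ∎

### 3.2 Instrumented Flow Estimator

**Independent copies.** We use Gaussian data splitting, as in [15]. Draw independent standard Gaussian vectors $G_1,\dots,G_Q$ with average $G_{\rm av}$. The vectors $Y+\sigma\sqrt Q\,(G_t-G_{\rm av})$ are independent copies of the data with noise level $s=\sigma\sqrt Q$, as a covariance computation shows. A *fresh array* takes one unused copy per slot, conjugated on conjugate slots. It has the form $y=x+sZ$, where $Z$ has independent standard Gaussian entries.

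**Why an instrument is needed.** Averaging $[B]=M^*_{ij}[A]$ over paths is useless when the signs of $[A]$ cancel. We therefore multiply both sides by $\psi[T]$, where $T$ is a further word and $\psi$ is a unit scalar chosen so that $\psi[A\cup T]$ is nearly positive. We call $T$ the *instrument*.

The estimator of [4] corresponds to taking $T$ to be a copy of $A$. That estimator uses the same data twice, so its squares also need a bias correction by $\sigma^2$. Even with independent copies, an edge used twice contributes variance $\sigma^4$, whereas spreadness only pays for $\sigma^2$. Taking $T$ to be a copy of $B$ moves the problem to the other edges.

A second problem is that the unknown magnitudes reweight the paths by factors exponential in their length. We deal with this one first.

#### 3.2.1 Filtering

Let $W_0,W_1$ be random words on $k$ slots, and let $\psi\in\mathbb F$ be a random unit scalar, all on a known finite probability space. Expectations in Algorithm 1 are over this space. We write $\partial_S$ for differentiation in the variables indexed by $S$.

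> **Algorithm 1: Filter**$(W_0,W_1,\psi,\lambda,K)$.
>
> Set $r=\lceil2k\log_2D\rceil+4$, $\Lambda=400rkD^2$ and $\beta(S)=(\Lambda\lambda)^{|S|}/K_S$. Let $\Xi$ be the whole space. For $t=0,\dots,r-1$, with $\theta=D^k2^{-t}$:
>
> 1. Form the polynomials $P_\nu(y)=\mathbb E[\mathbf 1_\Xi\,\psi\,y^{W_\nu}]$ for $\nu=0,1$, and take a fresh array $y$.
> 2. If $|P_0(y)|\ge\theta$, return $(p_0,p_1)=(P_0(y),P_1(y))$.
> 3. Flag every $(\nu,S)$ with $S\ne\emptyset$ and $|\partial_SP_\nu(y)|\ge\theta\beta(S)/8$. For each flagged pair, delete from $\Xi$ the outcomes with $S\subseteq W_\nu$.
>
> If no round returns, return $(1,1)$.

**Lemma 2.** Let $K\ge1$ and $0<\delta<1$. Suppose that:

- $W_0$ and $W_1$ are $(\lambda,K)$-spread and agree outside the path slots;
- $[W_1]=\tau[W_0]$ for every outcome, where $0<|\tau|\le D$;
- for some unit scalar $z$ and some $\eta\le1$, every outcome satisfies $|\arg(\bar z\psi[W_0])|\le\eta$.

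If $\varepsilon:=Ck^2s\sqrt{\lambda\log(N/\delta)}\le1$, then with probability at least $1-\delta$,
$$|\arg(\bar zp_0)|\le\eta+\varepsilon,\qquad |p_1/p_0-\tau|\le\varepsilon/\sqrt K .$$

The proof is in Appendix A.1. With $W_0=W_1$ and $K=1$, the output $\operatorname{sgn}p_0$ estimates $z$. We call this a *direction estimate* for the pair $(W_0,\psi)$.

#### 3.2.2 Constructing the Instrument

Suppose $A\cup B$ is $(\lambda,K)$-spread, with $K\ge1$ and $\lambda\ge1/(2N)$. We seek one instrument $T$ that makes both $A\cup T$ and $B\cup T$ spread.

The idea is to exploit any set of edges that occurs too often. Conditionally on a maximal such set, the rest of the word is spread, so its direction can be learned. This knowledge lets us exchange the overloaded part of $T$ for part of a resampled path.

Fix $\Gamma\ge e^2$. Initially, $T$ is a copy of $A$ in $\ell$ conjugate slots. Alternate the following two steps, neither of which uses the data.

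**Partition.** Let $\mathcal L$ be the whole probability space. As long as there are a side $X\in\{A,B\}$ and a nonempty word $S$ with
$$\mathbb P(\mathcal L\cap\{S\subseteq X\cup T\})>(\Gamma\lambda)^{|S|}/K_S, \tag{2}$$
choose such a pair with $|S|$ largest. Call this event a *cell* $\mathcal C$, and remove it from $\mathcal L$. Write $S=F\cup U$, where $F$ is the part on the path slots. If $F=\emptyset$, take $X=A$. When no pair remains, stop the construction if $\mathbb P(\mathcal L)\ge1/2$.

**Exchange.** Otherwise, leave $T$ unchanged on $\mathcal L$. On each cell, delete $U$ from $T$. If $F\ne\emptyset$, also draw $(A',B')$ from the law of $(A,B)$ conditioned on $F\subseteq X$, independently of everything else given the cell. Then append to $T$:

- $A'\setminus F$ in new plain slots and $B'$ in new conjugate slots, if $X=A$;
- $B'\setminus F$ in new plain slots and $A'$ in new conjugate slots, if $X=B$.

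Each exchange adds $4\ell$ slots, namely a plain and a conjugate copy of each path slot. The law of $(A,B)$ does not change.

**Lemma 3.** Conditionally on any cell, $(X\cup T)\setminus S$ is $\Gamma\lambda$-spread. The construction stops after
$$J\le4\ell\log(2N)/\log\Gamma$$
exchanges. At that point, conditionally on $\mathcal L$, both $A\cup T$ and $B\cup T$ are $(2\Gamma\lambda,K)$-spread.

*Proof.* Let $S'$ be a nonempty word on slots not used by $S$. By the maximality of $|S|$ and by (2),
$$\mathbb P(\mathcal C\cap\{S'\subseteq X\cup T\})\le(\Gamma\lambda)^{|S|+|S'|}/K_{S\cup S'}\le(\Gamma\lambda)^{|S'|}\,\mathbb P(\mathcal C).$$
This proves the first claim. The last claim holds because (2) fails for all pairs at the end, and $\mathbb P(\mathcal L)\ge1/2$.

To bound $J$, let $\zeta$ record $(A,B)$ and the part of each earlier partition in which the outcome fell. We maintain a function $h(\zeta)$ such that
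$$\mathbb P(V\subseteq T\mid\zeta)\le e^{h(\zeta)}\lambda^{|V|}\quad\text{for every word }V. \tag{3}$$
Taking $V=\emptyset$ shows that $h\ge0$. Initially $h=\ell\log(2N)$ works, because $|T|\le\ell$ and $\lambda\ge1/(2N)$.

Consider an exchange and one of its cells, and put $\pi=\mathbb P(F\subseteq X)$. For a word $V_1$ on the old slots, (3) gives
$$\mathbb P(V_1\subseteq T\setminus U\mid\zeta,\mathcal C)\le\frac{e^{h(\zeta)}\lambda^{|U|+|V_1|}}{\mathbb P(\mathcal C\mid\zeta)} .$$
By the spreadness of $A\cup B$, a word $V_2$ on the new slots lies in the appended part with probability at most $\lambda^{|F|+|V_2|}/(K_S\pi)$. This also holds when $F=\emptyset$, since then $K_S=\pi=1$ and nothing is appended. The two parts are conditionally independent. Hence (3) remains true if on $\mathcal C$ we set
$$h_{\rm new}=h+\log\frac{\lambda^{|S|}}{K_S\,\pi\,\mathbb P(\mathcal C\mid\zeta)} .$$

Since $\zeta$ determines $X$, the inequality $\mathbb P(\mathcal C\mid\zeta)>0$ forces $F\subseteq X$. Therefore
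$$\mathbb E\Big[\frac1{\mathbb P(\mathcal C\mid\zeta)}\,\Big|\,\mathcal C\Big]=\frac{\mathbb P\big(\mathbb P(\mathcal C\mid\zeta)>0\big)}{\mathbb P(\mathcal C)}\le\frac{\pi}{\mathbb P(\mathcal C)} .$$
Jensen's inequality and (2) now give
$$\mathbb E[h_{\rm new}-h\mid\mathcal C]\le\log\frac{\lambda^{|S|}}{K_S\,\mathbb P(\mathcal C)}\le-\log\Gamma .$$

On $\mathcal L$ we set $h_{\rm new}=h-\log\mathbb P(\mathcal L\mid\zeta)$, which also preserves (3). This adds at most $\max_{0\le t\le1}t\log(1/t)=1/e$ to the expectation. The cells have total probability greater than $1/2$, so
$$\mathbb Eh_{\rm new}\le\mathbb Eh-\tfrac12\log\Gamma+\tfrac1e\le\mathbb Eh-\tfrac14\log\Gamma .$$
Since $h\ge0$, the bound on $J$ follows. ∎

It remains to learn the coefficients $\psi$ from the data. Every call to the filter below uses spread parameter $2\Gamma\lambda$ and all $k=3\ell+4\ell J$ slots.

> **Algorithm 2: Instrumented flow estimator.**
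>
> 1. Set $\psi=1$. For the initial $T$, compute the direction estimate $\hat\omega$ of $(B\cup T,1)$.
> 2. Go through the exchanges in order. Conditionally on each cell, compute the direction estimate $\hat z$ of $((X\cup T)\setminus S,\psi)$, and then perform the exchange. On that cell, multiply $\psi$ by $\hat\omega/\hat z$ if $X=A$ and $F\neq\emptyset$, and by $1/\hat z$ otherwise. All cells of one exchange share the same $r$ fresh arrays.
> 3. Conditionally on the final $\mathcal L$, run Filter$(A\cup T,B\cup T,\psi,2\Gamma\lambda,K)$. Return $\hat\tau=p_1/p_0$.

The algorithm uses $Q=(J+2)rk$ copies of the data.

### 3.3 Theoretical Guarantees

#### 3.3.1 Error Upper Bound

For $0<\delta<1$ and a sufficiently large $C$, define
$$\Delta_{\mathbb R}=C\ell^{16}\log^9(N/\delta),\qquad\Delta_{\mathbb C}=\Delta_{\mathbb R}\exp\big(5\sqrt{\ell\log(2N)}\big).$$
We have not optimized the exponents. The first guarantee applies to any random monomial identity and uses no graph structure.

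**Theorem 1.** Let $(A,B)$ be a random pair of words on the two groups of path slots, with known law. Suppose that $[B]=\tau[A]$ for every outcome, where $0<|\tau|\le D$. Suppose also that $A\cup B$ is $(\lambda,K)$-spread, with $K\ge1$ and $\lambda\ge1/(2N)$. If $\Delta_{\mathbb F}\sigma^2\lambda\le1$, then with probability at least $1-\delta$,
$$|\hat\tau-\tau|^2\le\Delta_{\mathbb F}\sigma^2\lambda/K .$$

*Proof.* Take $\log\Gamma=2$ in the real case and $\log\Gamma=2\sqrt{\ell\log(2N)}$ in the complex case. By Lemma 3, $k\lesssim\ell^2\log N$ in both cases, and $J\le2\sqrt{\ell\log(2N)}$ in the complex case.

There are at most $2+2JN^k$ filter calls. Allow each of them failure probability $\delta/(2+2JN^k)$. Since $s^2=Q\sigma^2\lesssim k^3\sigma^2$, the accuracy in Lemma 2 satisfies
$$\varepsilon^2\lesssim\Gamma k^8\sigma^2\lambda\log(N/\delta).$$
Hence $\varepsilon^2\le\Delta_{\mathbb F}\sigma^2\lambda\le1$. In the complex case, $\Gamma4^J\le\exp(5\sqrt{\ell\log(2N)})$ also gives $\varepsilon\le2^{-J-1}$.

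The inputs of each call depend only on earlier arrays, so Lemma 2 applies conditionally on them. Lemma 3 supplies the spreadness. It remains to check the alignment hypothesis, assuming that all earlier calls succeeded.

Let $\omega=\operatorname{sgn}\tau$. Initially $B\cup T$ is a relabeling of $A\cup B$ with value $\tau|[A]|^2$. So $\hat\omega$ is within angle $\varepsilon$ of $\omega$.

Suppose that after $t$ exchanges every outcome satisfies
$$|\arg(\psi[A\cup T])|\le\eta_t\le1 .$$
This holds with $\eta_0=0$. On a cell, $\psi[(X\cup T)\setminus S]$ is then within angle $\eta_t$ of
$$z=\begin{cases}1/\operatorname{sgn}[S],&X=A,\\ \omega/\operatorname{sgn}[S],&X=B.\end{cases}$$
So $\hat z$ is within angle $\eta_t+\varepsilon$ of $z$. The exchange multiplies $[A\cup T]$ by the following factor.

| Case | Factor | Its direction |
|---|---|---|
| $F=\emptyset$ | $1/[S]$ | $z$ |
| $F\ne\emptyset,\ X=A$ | $[A']\,\overline{[B']}/[S]$ | $z/\omega$ |
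| $F\ne\emptyset,\ X=B$ | $[B']\,\overline{[A']}/[S]$ | $z$ |

In each case the update of $\psi$ cancels this direction up to an angle $\eta_t+2\varepsilon$. We may therefore take $\eta_{t+1}=2\eta_t+2\varepsilon$. In the complex case this gives $\eta_t\le2^{t+1}\varepsilon\le1$ for all $t\le J$.

In the real case all directions are $\pm1$, so an angular error of at most $1$ is zero. By induction $\hat\omega=\omega$, $\hat z=z$ and $\eta_t=0$ throughout.

Lemma 2 thus applies to the last call and gives $|\hat\tau-\tau|\le\varepsilon/\sqrt K$. ∎

**Theorem 2.** Fix any pattern, entry, $\ell\geq1$ and $\lambda>0$. If $\Delta_{\mathbb F}\sigma^2\lambda\le\min\{1,K_\ell(\lambda)\}$, there is an estimator such that, for every $M^*\in\mathcal M_{\mathbb F}$, with probability at least $1-\delta$,
$$|\hat M_{ij}-M^*_{ij}|^2\le\frac{\Delta_{\mathbb F}\,\sigma^2\lambda}{K_\ell(\lambda)} .$$

*Proof.* Take the random path of Lemma 1, and let $K=K_\ell(\lambda)$. If $K\ge1$, then $\lambda\ge1/N$ and Theorem 1 applies. If $K<1$, the path is $(\lambda/K)$-spread and $\lambda/K\ge1/N$. Theorem 1 then applies with parameters $(\lambda/K,1)$. ∎

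To obtain the upper bound in (1), take $\delta=\min\{1,\sigma^2\}/N$ and $\lambda=1/(\Delta_{\mathbb F}\sigma^2)$. If $K_\ell(\lambda)<1$, output zero. Otherwise, project the estimate onto the disc of radius $\rho^2$. The risk is then at most $1/K_\ell(\lambda)+4\rho^4\delta$, and $\delta\le1/(N\lambda)\le1/K_\ell(\lambda)$.

#### 3.3.2 Minimax Lower Bound

Let $R_{\mathcal G_\lambda}$ be the effective resistance between $u_i$ and $v_j$ in $\mathcal G_\lambda$. It is infinite if they are disconnected.

**Theorem 3.** For every pattern, entry and $\sigma$, with $\lambda=18/\sigma^2$,
$$\operatorname{Risk}_{\mathbb F}(\sigma)\ge\mathbb P(R_{\mathcal G_\lambda}=\infty),\qquad \operatorname{Risk}_{\mathbb C}(\sigma)\ge\frac{\mathbb E\min\{1,R_{\mathcal G_\lambda}\}}{10}\ge\frac1{10(1+K_\infty(\lambda))}.$$
These bounds hold even when all factors have modulus one.

The proof compares a weak observation with a rare observation of unit strength. The following lemma is proved in Appendix A.2.

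**Lemma 4.** Let $f$ be a bounded random variable, and let $X\in\mathbb F$ be random with $|X|\le1$. For an independent standard Gaussian $Z$, put $V(t)=\operatorname{Var}\mathbb E[f\mid\sqrt tX+Z]$. Then $V(t)\le18t\,V(1)$ for $t\le1/9$.

*Proof of Theorem 3.* Give the factors independent uniform priors on $\{z\in\mathbb F:|z|=1\}$. We bound the Bayes risk of $f=M^*_{ij}$.

Observing $Y_e$ is equivalent to making $Q$ independent observations $\sqrt tM^*_e+Z$, with $t=1/(Q\sigma^2)$. Take $Q$ large enough that $18t\le1$. Replace one of these observations by an observation that shows $M^*_e+Z$ with probability $18t$ and is marked missing otherwise. Lemma 4, applied conditionally on all other observations, shows that the Bayes risk does not increase.

Make all the replacements and let $Q\to\infty$. The binomial edge multiplicities converge in total variation to $\mathrm{Poisson}(\lambda)$. So it suffices to bound the Bayes risk when each edge of a known realization of $\mathcal G_\lambda$ is observed with unit noise.

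Suppose $u_i$ and $v_j$ are disconnected. Negating the factors in the component of $u_i$ preserves the prior and the likelihood, and it negates $f$. The posterior mean is zero, and the Bayes risk is $1$.

Now suppose $\mathbb F=\mathbb C$ and the resistance $R$ is finite. As in [4], we perturb along a voltage. Let $\varphi$ be a voltage with $\varphi(u_i)-\varphi(v_j)=\alpha:=\min\{1,\sqrt R\}$. Its energy is $\alpha^2/R\le1$. Multiply the row factors by $e^{\mathrm i\varphi}$ and the column factors by $e^{-\mathrm i\varphi}$.

This map preserves the prior and moves $f$ by at least $0.9\alpha$. The two data distributions have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. By Le Cam's inequality, the average risk at the two parameters is at least $(0.9\alpha)^2/8\ge\alpha^2/10$. Averaging over the prior gives the resistance bound.

Finally, $R$ is at least the inverse of the minimum cut. Jensen's inequality gives the last claim. ∎

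**Corollary 1 (critical noise level).** Let $\lambda_\ell$ be the smallest rate at which $\mathcal G_\lambda$ contains, with probability at least $1/2$, a path from $u_i$ to $v_j$ of length at most $\ell$.

- If $\sigma^2\ge18/\lambda_\infty$, then $\operatorname{Risk}_{\mathbb F}(\sigma)\ge1/2$.
- If $\sigma^2\le\epsilon/(2\Delta_{\mathbb F}\lambda_\ell)$ with $\epsilon\le1$, then squared error at most $\epsilon$ is achievable with probability at least $1-\delta$.

*Proof.* Apply Theorems 3 and 2, using $K_\ell(\lambda_\ell)\ge1/2$. ∎

**Remark 1.** Some polynomial dependence on $\ell$ is unavoidable. For a single long path, $\lambda_\ell\asymp\log\ell$. Rescaling the factors gradually along the path changes $M^*_{ij}$ by a constant at KL divergence $O(1/(\sigma^2\ell))$. Small error therefore requires $\sigma^2\lesssim1/\ell$.

### 3.4 Examples

#### 3.4.1 Short Panels

Every simple path has length at most $\ell=2\min\{n,m\}$, so $K_\ell=K_\infty$ and $\lambda_\ell=\lambda_\infty$ for this $\ell$. If one dimension is polylogarithmic in the other, Corollary 1 gives the real critical noise level of every entry of every pattern, up to polylogarithmic factors. If $\min\{n,m\}=o(\log N)$ and $\sigma\ge N^{-O(1)}$, then (1) gives the complex minimax rate, up to a factor $N^{o(1)}$ in the noise variance.

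#### 3.4.2 From Extreme Sparsity to a Dense Submatrix

Take an $(n+1)\times(n+1)$ matrix with target $(1,1)$. Observe the rest of the first row and column, and any $d$-regular pattern in the remaining block. The cases $d=1$ and $d=n$ are examples from [4].

The minimum cut is $n$, and the resistance is of order $1/n$. The bounds of [4] place the critical noise variance between $n^{1/3}$ and $n$. For real matrices, up to polylogarithmic factors, it is
$$\sigma^2_{\rm crit}=\max\{d,\ (nd)^{1/3}\}.$$

For impossibility, suppose $d\lambda\le1/2$. The expected number of connecting paths in $\mathcal G_\lambda$ is at most $\sum_{h\ge1}nd^h\lambda^{h+2}\le2nd\lambda^3$. Theorem 3 then gives risk at least $1/2$ for $\sigma^2\ge C\sigma^2_{\rm crit}$.

For achievability, step from $u_1$ to a uniform neighbor, take an odd number $h$ of random walk steps in the block, and step to $v_1$. A nonempty proper subword $S$ fixes at least $|S|$ interior positions, so it has probability at most $d^{1-|S|}/n$. A full word has probability at most $d^{-h}/n$. Theorem 1 applies to two choices.

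- For $h=1$, the walk is $(nd)^{-1/3}$-spread.
- For the least odd $h\ge\max\{1,\log_2d\}$, the walk is $(2/d,\,2n/d)$-spread.

The second choice also gives squared error $\Delta_{\mathbb R}\sigma^2/n$ whenever $\sigma^2\le d/(2\Delta_{\mathbb R})$. No expansion of the block is needed.

#### 3.4.3 The Real Rate under Extreme Sparsity

For $d=1$ we have $K_3(\lambda)=K_\infty(\lambda)\asymp n\min\{\lambda,\lambda^3\}$. For $\sigma\ge1$, (1) gives real risk at most $\min\{1,\sigma^6/n\}$, up to polylogarithmic factors. This rate is sharp.

Set $b_1=1$ and $a_1=\sqrt{1+\epsilon}$. Independently on each path, give the interior factors $a,b$ independent uniform signs, and draw $(a^2,b^2)$ from $\{1,\rho^2\}^2$. For $\epsilon=0$, use the uniform law. For small $\epsilon>0$, change its four probabilities by $O(\epsilon)$ so that $\mathbb Eb^2$ is divided by $1+\epsilon$ while $\mathbb Ea^2$ and $\mathbb Ea^2b^2$ stay fixed. This is possible because these three moments are affine coordinates for the law.

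The entries $X=(a_1b,ab,a)$ on a path then have mean zero and the same second moments under both hypotheses. Their moments of order $t$ differ by at most $C^t\epsilon$. By Jensen's inequality, both data densities relative to pure noise are at least $c$. Expanding them in Hermite polynomials bounds the $\chi^2$ divergence per path by
$$C\sum_{\alpha\in\mathbb N^3,\ |\alpha|\ge3}\frac{C^{2|\alpha|}\epsilon^2}{\alpha!\,\sigma^{2|\alpha|}}\lesssim\frac{\epsilon^2}{\sigma^6}.$$
Le Cam's method with $\epsilon^2=c\min\{1,\sigma^6/n\}$ gives $\operatorname{Risk}_{\mathbb R}(\sigma)\gtrsim\min\{1,\sigma^6/n\}$.

## 4 Entry-Specific Recovery for Finite Alphabets

The dependence on $\ell$ in Remark 1 comes from small errors that accumulate. For discrete factors, rounding removes them.

**Theorem 4.** Let all factors lie in a known finite set $\mathcal A\subset\{a\in\mathbb R:1\le|a|\le\rho\}$. There are constants $c_{\mathcal A},C_{\mathcal A}>0$ such that the following hold for every pattern and entry.

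- If $\sigma^2\le c_{\mathcal A}/(\lambda_\infty\log^{25}(N/\delta))$, then $M^*_{ij}$ can be recovered exactly with probability at least $1-\delta$.
- If $\mathcal A$ contains a pair $\pm a$ and $\sigma^2\ge C_{\mathcal A}/\lambda_\infty$, then every estimator fails with probability at least $1/8$ for some choice of factors.

The proof repeatedly contracts a pair of vertices supplied by the next lemma.

**Lemma 5.** Let $H$ be a multigraph on at most $N$ vertices, with a reference orientation of its edges. Suppose two distinct vertices are connected in $H_\lambda$ with probability at least $1/2$. Then some two distinct vertices are joined by a $4\lambda$-spread random path of length at most $\ell_0=\lfloor\log_2(4N)\rfloor+1$.

*Proof.* Condition on the connection and choose a simple connecting path. Its word contains a given $S$ with probability at most $2\lambda^{|S|}$. If its length is at most $\ell_0$ with probability at least $1/2$, condition on that event and we are done.

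Otherwise, condition on the length exceeding $\ell_0$ and on the likeliest vertex reached after $\ell_0$ steps. The word $W$ of the first $\ell_0$ edges then satisfies $\mathbb P(S\subseteq W)\le4N\lambda^{|S|}$.

Choose a largest $S$, possibly empty, with $\mathbb P(S\subseteq W)\ge(2\lambda)^{|S|}$. Then $2^{|S|}\le4N$, so $|S|<\ell_0$. Condition on $S\subseteq W$, and take a maximal run of positions not used by $S$. The endpoints of this subpath are fixed and distinct. By the maximality of $S$, the subpath is $2\lambda$-spread. ∎

*Proof of Theorem 4.* Put $g(u_{i'})=a_{i'}$ and $g(v_{j'})=1/b_{j'}$, so that every entry is a ratio of two values of $g$. All such ratios lie in a finite set determined by $\mathcal A$, and their moduli lie in $[\rho^{-2},\rho^2]$.

We maintain a partition of the vertices, starting from singletons, such that the ratios within each class are known. Choose a representative of each class. Multiplying an observation between two classes by a known number of modulus at most $\rho^4$ turns it into an observation of the ratio of their representatives. After adding independent noise, all these observations have noise level $\rho^4\sigma$.

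Contraction preserves connections. So as long as $u_i$ and $v_j$ lie in different classes, Lemma 5 applies to the contracted multigraph with $\lambda=\lambda_\infty$. Here $\lambda_\infty\ge1/(2N)$, because a connection needs at least one edge.

Apply Theorem 1 to the resulting path, with $\ell=\ell_0$, $K=1$ and failure probability $\delta/N$. It estimates the ratio of two representatives with squared error at most $C\sigma^2\lambda_\infty\log^{25}(N/\delta)$. For small $c_{\mathcal A}$, rounding gives the exact ratio. Merge the two classes. After fewer than $N$ merges, $u_i$ and $v_j$ share a class.

The same data can be used in all merges. Indeed, the sequence of partitions does not depend on the data. Consider the version of each step that is given the true within-class ratios. By a union bound, all these steps succeed with probability at least $1-\delta$. On that event the actual procedure agrees with them, by induction.

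For the converse, restrict the factors to $\pm a$ and apply Theorem 3 with noise level $\sigma/a^2$. With $C_{\mathcal A}=18a^4$, the risk is at least $a^4/2$. We may assume that the estimator takes values in $\{\pm a^2\}$, so its risk is $4a^4$ times its error probability. ∎

## 5 Conclusion

For rank-1 matrices, Gaussian noise of variance $\sigma^2$ behaves like subsampling at rate $1/\sigma^2$. The flows that matter must respect capacities on sets of edges as well as on single edges. Every such flow along short paths yields an estimator, whatever the signs of the factors and their magnitudes in $[1,\rho]$.

Several questions remain open. For continuous factors, the bounds need not match when the surviving paths are polynomially long. We have not determined the real rate below the critical noise level on every pattern. We also do not know whether $\Delta_{\mathbb C}$ can be made polynomial, or whether the estimator has an efficient counterpart.

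## Appendix A: Proofs

Both proofs use Gaussian hypercontractivity [11, Chapter 5]. Let $\mathsf T_a$ be the operator that multiplies the degree-$d$ Hermite component of a function by $a^d$. For $1<p\le p'$,
$$\|\mathsf T_af\|_{p'}\le\|f\|_p\quad\text{whenever}\quad a^2\le(p-1)/(p'-1).$$
Consider a multilinear polynomial in independent standard real or complex Gaussians, and let $p\ge2$. Hypercontractivity and Markov's inequality show that, with probability at least $1-e^{-p}$,
$$\Big|\sum_Sf_SZ^S\Big|^2\le e^2\sum_S(2p)^{|S|}|f_S|^2. \tag{4}$$

### A.1 Proof of Lemma 2

In a given round, define
$$w_\nu(S)=\mathbb E\big[\mathbf 1_\Xi\,\mathbf 1_{S\subseteq W_\nu}\,|[W_\nu\setminus S]|\big],\qquad w=w_0(\emptyset).$$
Then $w_1(\emptyset)\le Dw$. All terms of $\partial_SP_\nu(x)$ lie within angle $\eta\le1$ of one direction, so
$$w_\nu(S)/2\le|\partial_SP_\nu(x)|\le w_\nu(S). \tag{5}$$
Below, $S'$ ranges over the nonempty words on slots not used by $S$. Since $|M^*_e|\ge1/D$, for every $v\ge0$ we have
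$$\sum_{S'}v^{|S'|}w_\nu(S\cup S')\le w_\nu(S)\big((1+vD)^k-1\big). \tag{6}$$

We show by induction over the rounds that
$$w_\nu(S)\le\theta\beta(S)\quad\text{for all }S\ne\emptyset\text{ and }\nu=0,1. \tag{7}$$
In the first round, this follows from spreadness and $\theta=D^k$.

**Noise in one round.** Let $p=\log(3rN^k/\delta)$ and
$$\xi^2=e^2\big((1+2ps^2\Lambda\lambda D)^k-1\big).$$
We have $p\lesssim k\log(N/\delta)$ and $\Lambda\lesssim k^2$. A large enough constant in the definition of $\varepsilon$ therefore ensures $16D\xi\le\varepsilon\le1$.

By multilinearity,
$$\partial_SP_\nu(y)-\partial_SP_\nu(x)=\sum_{S'}\partial_{S\cup S'}P_\nu(x)\,s^{|S'|}Z^{S'} .$$
By (7),
$$w_\nu(S\cup S')^2\le\theta\beta(S)(\Lambda\lambda)^{|S'|}w_\nu(S\cup S').$$
Hence (4), (5) and (6) give, for every $S$ including the empty word,
$$|\partial_SP_\nu(y)-\partial_SP_\nu(x)|\le\xi\sqrt{\theta\beta(S)w_\nu(S)}. \tag{8}$$

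Next consider $P_1-\tau P_0$. If $S$ uses no path slot, then $\partial_S(P_1-\tau P_0)(x)=0$, because $W_0$ and $W_1$ agree on the other slots and $[W_1]=\tau[W_0]$. Every other $S$ has $K_S=K$, and its squared coefficient is at most $2w_1(S)^2+2D^2w_0(S)^2$. The same calculation gives
$$|P_1(y)-\tau P_0(y)|\le2D\xi\sqrt{\theta w/K}. \tag{9}$$

We apply (4) conditionally on the earlier arrays, at most $3rN^k$ times in total. With probability at least $1-\delta$, all applications succeed. We work on this event.

By (8),
$$|P_0(y)-P_0(x)|\le(\theta+w)/32.$$
Together with (5), this shows that $\theta\le2w$ if the round returns, and $w\le3\theta$ if it does not.

**A round that does not return.** For $S\ne\emptyset$, the error in (8) is at most $\theta\beta(S)/16$. An unflagged pair therefore has $w_\nu(S)\le\frac38\theta\beta(S)$. A flagged pair has $w_\nu(S)=0$ after the deletion. So (7) holds in the next round.

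Before the deletion, a flagged pair has $w_\nu(S)\ge\theta\beta(S)/16$. By spreadness and (6), the deleted probability is at most
$$\sum_{\text{flagged}}\Lambda^{-|S|}\beta(S)\le\frac{16}\theta\sum_{\nu}\sum_{S\ne\emptyset}\Lambda^{-|S|}w_\nu(S)\le\frac{16(1+D)w}{\theta}\cdot\frac{2kD}\Lambda\le\frac1{2r}.$$
Thus $\mathbb P(\Xi)\ge1/2$ and $w\ge D^{-k}/2$ in every round. In the last round $\theta\le D^{-k}/8$, which is incompatible with $w\le3\theta$. So some round returns.

**The round that returns.** Here $\theta\le2w$, so (5) and (8) give
$$|p_0-P_0(x)|\le3\xi|P_0(x)|,\qquad|p_0|\ge w/4 .$$
The number $P_0(x)$ is within angle $\eta$ of $z$. Hence $p_0$ is within angle $\eta+5\xi\le\eta+\varepsilon$ of $z$. Finally, (9) gives
$$|p_1/p_0-\tau|\le12D\xi/\sqrt K\le\varepsilon/\sqrt K .\qquad∎$$

### A.2 Proof of Lemma 4

Identify $\mathbb C$ with $\mathbb R^2$, and take all integrals and norms with respect to the standard Gaussian measure. Put
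$$L_t(y)=e^{\sqrt t\langle X,y\rangle-t|X|^2/2},\qquad p_t=\mathbb EL_t,\qquad g_t=\mathbb E[(f-\mathbb Ef)L_t].$$
Then $V(t)=\int|g_t|^2/p_t$, $\ g_t=\mathsf T_{\sqrt t}\,g_1$ and $\int g_1=0$.

Jensen's inequality gives $\|1/p_t\|_2\le e^{3t/2}$ and $\|p_1\|_2\le e^{1/2}$. By Hölder's inequality,
$$V(t)\le e^{3t/2}\|g_t\|_4^2,\qquad\|g_1\|_{4/3}^2\le e^{1/2}V(1).$$

Write $\mathsf T_{\sqrt t}=\mathsf T_{1/\sqrt3}\,\mathsf T_{3\sqrt t}\,\mathsf T_{1/\sqrt3}$. The outer operators are contractions from $L^{4/3}$ to $L^2$ and from $L^2$ to $L^4$. The middle one multiplies the $L^2$ norm of a mean-zero function by at most $3\sqrt t$. Hence $\|g_t\|_4^2\le9t\|g_1\|_{4/3}^2$, and for $t\le1/9$,
$$V(t)\le9e^{2/3}\,t\,V(1)\le18t\,V(1).\qquad∎$$
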